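# Melting of the Volterra Cascade: Lattice, Poisson and Wigner–Dyson Statistics in a Correlated Wigner Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local eigenvalue statistics of the $N\times N$ matrix $M_{ij}=Z_{\max(i,j)}$ with i.i.d. factors $Z_j$. Its largest eigenvalues drive a cascade of Baik–Ben Arous–Péché transitions in the correlated Wigner matrix $H=W+bM/N$. The law of the factors needs no regularity, so Bernoulli factors are allowed.

For centered factors of unit variance and every rank $k=o(N)$, one explicit number $\tau_N$ decides the statistics. The unfolded eigenvalues converge to the evenly spaced lattice of the Volterra operator if and only if $\tau_N\to0$, and to a Poisson process if and only if $\tau_N\to\infty$. In between, the limits are given by a phase equation with Lévy noise. With a finite fourth moment, the lattice melts at $k\asymp\sqrt N$. At ranks proportional to $N$ we prove Poisson statistics after unfolding for every non-constant law, with no moment assumption, at every nonzero energy of the limiting spectrum that is not the endpoint of a gap.

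Finally, take standardized factors with all moments, GOE noise, and $b=N^\alpha$ with $\frac12<\alpha<\frac32$. Then $H$ has lattice, Poisson and GOE statistics in three successive ranges of outliers. On the scale of exponents, these are separated at $k=N^{1/2}$ and $k=N^{\alpha/2+1/4}$.

## I. Introduction

Level statistics are usually compared with three patterns: a rigid lattice, independent Poisson levels, and the repelling levels of Wigner and Dyson. Spiked random matrices raise the question of which pattern the outliers follow. For finitely many spikes the question does not arise. Each spike detaches at a Baik–Ben Arous–Péché (BBP) transition [2,3], and the outlier locations are also known for rank $o(N)$ [4].

Hisakado [1] introduced a Wigner matrix whose entries share row and column factors. Its spikes are the eigenvalues of $M_{ij}=Z_{\max(i,j)}$. He found numerically that
$$\lambda_k(M)/N\to\frac1{\pi(k-\frac12)}\tag{1}$$
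for fixed $k$. These limits are the singular values of the Volterra operator, and they give an evenly spaced cascade of BBP transitions. He left the proof of (1) open. The larger question is how deep into the spectrum the compact operator imposes its lattice, and what replaces the lattice afterwards.

In this paper we answer that question under the hypotheses of [1], mean zero and unit variance. We also treat the bulk of $M$ for arbitrary laws. Under stronger assumptions we follow the statistics into the full matrix $H$. For factors with values in $\{0,1\}$, $M$ is the adjacency matrix of a random threshold graph [5,6] with a loop at each dominating vertex.

The matrix $M$ turns out to be a one-dimensional disordered system, in which the disorder strength is $k/N$. The closest earlier work therefore concerns random operators.

- At fixed disorder, Poisson statistics go back to Molchanov [7] and Minami [8], and the unfolded form was studied by Germinet and Klopp [9]. These results, and the one-dimensional refinements of Klopp [10] and Bourgain [11], use regularity of the single-site law or of the density of states.
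- At critical weak disorder, Kritchevski, Valkó and Virág [12] found a Brownian phase equation. The Gaussian case of our equation (3) is theirs, with one coefficient changed.
- At weak but localizing disorder, Poisson limits are known for rotation-invariant models [13,14] and for models driven by Brownian motion [15,16].

Our Poisson theorems need neither a density nor rotation invariance, and they hold all the way down to the melting threshold. From Killip and Stoiciu [13] we take the idea of counting crossings of a relative phase. From the theory of random circle maps [17] we take the martingale attached to the stationary measure of the inverse maps. The main point is that the drift of this martingale is exactly the integrated density of states, however singular that function is. Together the two ideas replace the Wegner and Minami estimates.

Section II states the results. Section III represents the spectrum of $M$ by random circle maps. Section IV proves a criterion for Poisson statistics and applies it to the bulk. Section V treats the melting of the lattice, and Section VI adds the Wigner noise. Sections VII and VIII contain the discussion and conclusions.

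## II. The correlated Wigner matrix and the results

### A. Definition

Let $Z,Z_1,Z_2,\dots$ be i.i.d., real and non-constant, with a law that does not depend on $N$. Put
$$M_{ij}=Z_{\max(i,j)},\qquad H=W+\frac bN M .$$
Here $W$ is independent of $M$ and real symmetric. Its entries are independent up to symmetry and centered, with variance $(1+\delta_{ij})/N$, and the variables $\sqrt N W_{ij}$ have uniformly subexponential tails. This is the model of [1] with noise scale $\sigma=1$.

The nonzero eigenvalues of $M$ are simple (Lemma 1). We write them as $1/\epsilon_j$, with
$$\dots<\epsilon_{-1}<\epsilon_0<0<\epsilon_1<\epsilon_2<\cdots,\qquad \xi_j=N\epsilon_j .$$
The $j$-th spike of $H$ has strength $b/\xi_j$, so it reaches the BBP threshold at $b=\xi_j$. For $\epsilon>0$ let
$$\rho(\epsilon)=\lim_{N\to\infty}\frac\pi N\,\mathbb E\,\#\{j:0<\epsilon_j\le\epsilon\},$$
and for $\epsilon<0$ use minus the count in $[\epsilon,0)$. Section III shows that $\rho$ exists and is continuous and nondecreasing. It is the integrated density of states in the variable $\epsilon=1/\lambda$. The unfolded spectrum at rank $k$ is
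$$\mathcal P_{N,k}=\sum_j\delta_{N\rho(\epsilon_j)-\pi(k-\frac12)} .$$
Point processes converge in law for the vague topology.

### B. Ranks $k=o(N)$

Assume $\mathbb EZ=0$ and $\mathbb EZ^2=1$, and put $Y=(1+Z^2)/2$. With $\chi=\arctan\big(\pi(k-\frac12)Y/N\big)$, define a measure on $[0,\pi/2]$ and its total mass:
$$\Lambda_N=N\,\mathbb E[\sin^2\chi;\ \chi\in\cdot\,],\qquad
\boxed{\ \tau_N=N\,\mathbb E\sin^2\chi\asymp N\,\mathbb E\min\{1,(kY/N)^2\}\ }\tag{2}$$

Let $\Lambda$ be a finite weak limit of $\Lambda_N$. Put $\Lambda_0=\Lambda(\{0\})$ and $\kappa=\Lambda([0,\pi/2])/\mathbb EY^2$. Then $\kappa\le\Lambda_0$, because either $\mathbb EY^2=\infty$, or $\Lambda$ is concentrated at $0$ and $\mathbb EY^2\ge1$.

Let $\vartheta^{x,\phi}$ be the solution, started at $\phi$, of
$$\begin{aligned}d\vartheta={}&x\,ds+\sqrt{\Lambda_0-\kappa}\,dB+\sqrt{\Lambda_0}\,\mathrm{Im}(e^{-2i\vartheta}d\mathcal B)\\&+\int\big[\chi+\arg(1+e^{i(u-2\vartheta_-)}\sin\chi)\big]\,\widetilde{\mathcal N}(ds,d\chi,du).\end{aligned}\tag{3}$$
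Here $B$ is a standard real Brownian motion, and $\mathcal B$ is a complex one with $\mathbb E|\mathcal B_1|^2=1$. The compensated Poisson measure $\widetilde{\mathcal N}$ has intensity $ds\,\Lambda(d\chi)\,du/(2\pi\sin^2\chi)$ on $\chi>0$, $0\le u<2\pi$. The three noises are independent and common to all $x,\phi$. The solution is unique, since the coefficients are Lipschitz apart from jumps of finite rate. Define
$$x_j=\inf\{x\in\mathbb Q:\vartheta^{x,0}(1)\ge\pi j\},\qquad j\in\mathbb Z .$$

**Theorem 1.** *Let $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $1\le k=o(N)$. Then $\rho(\epsilon)\sim\epsilon$ as $\epsilon\to0$, and the following hold.*

*(i) $\mathcal P_{N,k}$ converges to the lattice $\pi\mathbb Z$ if and only if $\tau_N\to0$. In that case $N\rho(\epsilon_k)-\pi(k-\frac12)\to0$ in probability.*

*(ii) If $\Lambda_N$ converges weakly to a finite measure $\Lambda$, then $\mathcal P_{N,k}$ converges to $\sum_j\delta_{x_j}$.*

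*(iii) $\mathcal P_{N,k}$ converges to the Poisson process of intensity $1/\pi$ if and only if $\tau_N\to\infty$.*

Every sequence of ranks has a subsequence covered by (ii) or (iii), so the list of limits is complete. For fixed $k$, part (i) proves (1). If $\mathbb EZ^4<\infty$ and $k\to\infty$, then
$$\tau_N\sim\frac{\pi^2(3+\mathbb EZ^4)}4\,\frac{k^2}N,$$
and the lattice melts at $k\asymp\sqrt N$. If $\mathbb P(|Z|>z)\asymp z^{-p}$ with $2<p<4$, it melts at $k\asymp N^{1-2/p}$.

### C. Ranks proportional to $N$

**Theorem 2.** *Let $Z$ have any non-constant law. Let $\epsilon_*\ne0$ satisfy $\rho(\epsilon)\ne\rho(\epsilon_*)$ for all $\epsilon\ne\epsilon_*$. If $k\in\mathbb Z$ and $\pi k/N\to\rho(\epsilon_*)$, then $\mathcal P_{N,k}$ converges to the Poisson process of intensity $1/\pi$.*

The condition says that $1/\epsilon_*$ lies in the support of the limiting spectral measure and is not the endpoint of a gap. It excludes only countably many values in the range of $\rho$.

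### D. The full matrix

Let $g(x)=(x-\sqrt{x^2-4})/2$, so that $g(\theta+1/\theta)=1/\theta$ for $\theta>1$. We order the eigenvalues $\lambda_j(H)$ decreasingly, and describe those above $2$ by $\hat\xi_j=b\,g(\lambda_j(H))$.

**Theorem 3.** *Let $Z$ have mean zero, unit variance and finite moments of all orders. Fix $\delta>0$ and let $1\le k\le N^{1-\delta}$.*

*(a) If $b\ge(1+\delta)\pi(k-\frac12)$ and $k^2\le bN^{1/2-\delta}$, then $\max_{1\le j\le k}|\hat\xi_j-\xi_j|\le N^{-\delta/10}$ with probability tending to one.*

*(b) Let $W$ be a GOE matrix, $b\ge kN^\delta$ and $k^2\ge bN^{1/2+\delta}$. For any deterministic $\xi_*\sim\pi k$, the process $\sum_j\delta_{\hat\xi_j-\xi_*}$ converges to the GOE bulk process of intensity $1/\pi$.*

Under these moment assumptions, unfolding is locally just a deterministic shift (Lemma 3). Take GOE noise, $b=N^\alpha$ with $\frac12<\alpha<\frac32$, and $k=\lfloor N^\nu\rfloor$. Theorems 1 and 3 then give the following limits for the centered points $\hat\xi_j$ near rank $k$.

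| Range of $\nu$ | Limit |
|---|---|
| $0\le\nu<\frac12$ | lattice (its positive-index half if $\nu=0$) |
| $\nu=\frac12$ | the process $\{x_j\}$, with Brownian noise |
| $\frac12<\nu<\frac\alpha2+\frac14$ | Poisson |
| $\frac\alpha2+\frac14<\nu<\min(\alpha,1)$ | GOE |

## III. Spectral decomposition of $M$: a product of random shears

### A. The phase

Let $\Phi_{\epsilon,Z}:\mathbb R\to\mathbb R$ be the time-$\epsilon$ flow of
$$\dot\varphi=(\cos\varphi+Z\sin\varphi)^2=2Y\cos^2(\varphi-\psi),\qquad\psi=\arctan Z.\tag{4}$$
This map is an increasing homeomorphism that commutes with translation by $\pi$. It is nondecreasing in $\epsilon$, and it moves each point by less than $\pi$. Write
$$f^\epsilon_{m,n}=\Phi_{\epsilon,Z_n}\circ\dots\circ\Phi_{\epsilon,Z_{m+1}},\qquad\varphi_n(\epsilon)=f^\epsilon_{0,n}(0).$$

**Lemma 1.** *The nonzero eigenvalues of $M$ are simple, and $\epsilon_j$ is the unique solution of $\varphi_N(\epsilon)=\pi(j-\frac12)$.*

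*Proof.* Write $M=\mathbf 1(Z_1,\dots,Z_N)+L$, where $L_{ij}=(Z_i-Z_j)1_{j<i}$ is strictly triangular. The matrix determinant lemma gives
$$\det(I-\epsilon M)=1-\sum_jZ_jy_j,\qquad\text{where } y=\epsilon(\mathbf 1+Ly).$$
Set $v_n=1+\sum_{j\le n}(i-Z_j)y_j$. Then $y_n=\epsilon\,\mathrm{Re}[(1-iZ_n)v_{n-1}]$. Hence $v_n=(I+\epsilon Q_{Z_n})v_{n-1}$, with the real-linear map
$$Q_Zv=i(1+iZ)\,\mathrm{Re}[(1-iZ)v]=iY(v+e^{2i\psi}\bar v).\tag{5}$$
Since $Q_Z^2=0$, we have $I+\epsilon Q_Z=e^{\epsilon Q_Z}$. This is a shear of determinant one, and it acts on $\arg v$ by the flow (4). Therefore
$$\det(I-\epsilon M)=|v_N|\cos\varphi_N(\epsilon).$$
Finally $\varphi_N(0)=0$, and $\partial_\epsilon\varphi_N>0$ because the vector field (4) is nonnegative and does not vanish at the starting point $0$. ∎

### B. The rotation number and an exact martingale

The displacement $f^\epsilon_{0,n}(\phi)-\phi$ varies by at most $\pi$ as $\phi$ varies. Its expectation is therefore additive in $n$, up to an error $\pi$ per block. It follows that $\mathbb E\varphi_n/n$ converges. By Lemma 1 the limit is $\rho$, and
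$$\big|\mathbb Ef^\epsilon_{0,n}(\phi)-\phi-n\rho(\epsilon)\big|\le\pi\qquad\text{for all }n,\phi,\epsilon.\tag{6}$$
In particular, $\rho$ is a uniform limit of continuous nondecreasing functions.

We use the following classical fact [18, Part A, Chapter III]. It requires no moment assumption.

**(F)** Let $A_j$ be i.i.d. in $SL_2(\mathbb R)$. Suppose their support generates an unbounded semigroup that preserves no finite set of lines. Then there is a unique stationary probability measure on the projective line, and it has no atoms. The image of a line under $A_1\cdots A_n$ converges in probability to a random line with this law. The limit does not depend on the initial line, and the convergence is uniform in it.

A nontrivial shear has only one finite orbit, namely its fixed line. Different values of $Z$ give different fixed lines. Thus (F) applies for every $\epsilon\ne0$.

Take the stationary measure of the *inverse* maps $\Phi_{-\epsilon,Z}$, and lift it to a periodic measure on $\mathbb R$ with mass $\pi$ per period. Let $F_\epsilon$ be its distribution function, with $F_\epsilon(0)=0$. It is continuous and nondecreasing, and $F_\epsilon(\phi+\pi)=F_\epsilon(\phi)+\pi$.

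Stationarity says that $\mathbb EF_\epsilon(\Phi_{\epsilon,Z}(\phi))-F_\epsilon(\phi)$ does not depend on $\phi$. Since $F_\epsilon(\phi)-\phi$ is bounded, this constant equals $\rho(\epsilon)$. Hence, for every $\phi$,
$$\boxed{\ F_\epsilon\big(f^\epsilon_{0,n}(\phi)\big)-n\rho(\epsilon)\ \text{ is a martingale.}\ }\tag{7}$$

### C. Counting estimates

The next two lemmas are needed only for the full matrix $H$.

**Lemma 2.** *Let $\epsilon<\epsilon'$ and $L=N(\rho(\epsilon')-\rho(\epsilon))/\pi\ge1$. For every integer $p\ge2$,*
$$\big\|\#\{j:\epsilon<\epsilon_j\le\epsilon'\}-L\big\|_{L^p}\le C_pL^{3/4}.$$

*Proof.* Let $J_n=\lfloor(\varphi_n(\epsilon')-\varphi_n(\epsilon))/\pi\rfloor$. It is nondecreasing with bounded increments, and $J_N$ differs from the count by at most one. By (6),
$$\mathbb E[J_n-J_m\mid Z_1,\dots,Z_m]=(n-m)L/N+O(1).$$
Cut $[0,N]$ into $\lceil\sqrt L\rceil$ nearly equal blocks. We use the energy inequality [19]: if the conditional expectation of the remaining increase of an increasing process, including its current jump, is always at most $c$, then the total increase has $p$-th moment at most $p!\,c^p$. So each block increment has $L^p$ norm $O(\sqrt L)$. The conditional means of these increments sum to $L+O(\sqrt L)$. Burkholder's inequality bounds the sum of the centered increments by $C_pL^{1/4}\sqrt L$. ∎

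**Lemma 3.** *Let $Z$ have mean zero, unit variance and all moments. For every $K$ there are constants $c_r$ such that $\rho(\epsilon)=\epsilon+\sum_{r=2}^Kc_r\epsilon^r+O(|\epsilon|^{K+1})$.*

*Proof.* The vector field (4) has mean $1$. If $h'$ is smooth and $\pi$-periodic, Taylor's formula along the flow gives
$$\mathbb Eh(\Phi_{\epsilon,Z}(\phi))=h+\epsilon h'+\sum_{r=2}^K\epsilon^r\mathcal L_rh+O(|\epsilon|^{K+1}).$$
The differential operators $\mathcal L_r$ have smooth periodic coefficients and no constant term.

Start with $h_0(\phi)=\phi$. For $r=2,\dots,K$, choose a periodic $h_{r-1}$ solving
$$h_{r-1}'+\sum_{q=2}^r\mathcal L_qh_{r-q}=c_r,$$
where $c_r$ is the average of the sum over a period. Then $h=\sum_{r<K}\epsilon^rh_r$ has one-step drift $\epsilon+\sum c_r\epsilon^r+O(|\epsilon|^{K+1})$, uniformly in $\phi$. Since $h(\phi)-\phi$ is bounded, the same expansion holds for $\rho$. ∎

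Under the assumptions of Lemma 3, fix a small $c>0$. Apply Lemmas 2 and 3 on a grid of mesh $N^{c/2}$ in the variable $\xi$, and take a union bound. With probability tending to one,
$$\#\{j:\xi_j\in I\}=(1+o(1))\,|I|/\pi\tag{8}$$
uniformly over intervals $I\subset[-N^{1-c},N^{1-c}]$ of length at least $N^c$.

## IV. Poisson statistics without regularity

### A. A criterion

In this section and the next, $\|\phi\|$ is the distance from $\phi$ to $\pi\mathbb Z$. Fix $a_1,\dots,a_d>0$. Let $\epsilon^0<\dots<\epsilon^d$ be nonzero numbers, depending on $N$, with
$$N\big(\rho(\epsilon^l)-\rho(\epsilon^{l-1})\big)=\pi a_l .$$
Write $\varphi^l_n=\varphi_n(\epsilon^l)$ and $F_l=F_{\epsilon^l}$.

**Proposition 4.** *Assume the following.*

*(P1) There is $\delta_N\to0$ such that $\Phi_{\epsilon^d,Z}(\phi-\delta_N)\le\Phi_{\epsilon^0,Z}(\phi)+\delta_N$ for all $\phi,Z$.*

*(P2) All the $F_l$ converge uniformly to the same continuous function.*

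*(P3) $\|\varphi_n^l-\varphi_n^0\|\to0$ in probability whenever $\liminf n/N>0$.*

*(P4) $\lim_{r\downarrow0}\limsup_N\mathbb P(\|\varphi^0_N-\pi/2\|\le r)=0$.*

*Then the counts $\#\{j:\epsilon^{l-1}<\epsilon_j\le\epsilon^l\}$, $1\le l\le d$, converge to independent Poisson variables with means $a_l$.*

*Proof.* Condition (P1) is preserved when $\delta_N$ increases. By (P3), we may therefore let $\delta=\delta_N$ tend to zero so slowly that
$$\sup_{n\ge\delta N}\mathbb P(\|\varphi_n^{l'}-\varphi_n^l\|>\delta)\to0\qquad\text{for all }l,l'.\tag{9}$$
Fix $l<l'$ and put
$$a=a_{l+1}+\dots+a_{l'},\qquad\omega_n=\varphi^{l'}_n-\varphi^l_n,\qquad A_n=\frac{F_{l'}(\varphi_n^{l'})-F_l(\varphi_n^l)}\pi .$$
By (7), $A_n-an/N$ is a martingale starting at $0$. By (P2),
$$|\omega_n-\pi m|\le\delta\quad\Longrightarrow\quad A_n=m+o(1),\tag{10}$$
with a deterministic error that is uniform in $n$ and $m\in\mathbb Z$.

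*Step 1: crossing times.* Define
$$n_m=\inf\{n:\omega_n\ge\pi m-\delta\},\qquad\mathcal C_n=\#\{m\ge1:n_m\le n\}.$$
Thus $n_0=0$. For $m\ge1$, the step before $n_m$ has $\omega<\pi m-\delta$. Condition (P1) and monotonicity then give $\omega_{n_m}\le\pi m+\delta$. So the finite $n_m$ are distinct, and $A_{n_m}=m+o(1)$.

*Step 2: a crossing is rarely undone.* For $n\ge n_m$ let
$$\tilde\varphi_n=f^{\epsilon^l}_{n_m,n}(\varphi^l_{n_m}-\delta),\qquad R_n=\big(F_l(\varphi_n^l)-F_l(\tilde\varphi_n)\big)/\pi .$$
By (7), $R$ is a nonnegative martingale. By (P2), its initial value is $o(1)$. Monotonicity gives $\varphi^{l'}_n\ge\tilde\varphi_n+\pi m$, and hence
$$A_n\ge m-R_n-o(1)\qquad(n\ge n_m).\tag{11}$$
Doob's inequality shows that $\sup_nR_n\to0$ in probability.

*Step 3: crossings are separated.* Fix $h>0$. Apply optional stopping between $n_m$ and $n'=\min(n_{m+1},n_m+\lfloor hN\rfloor)$. Given the past at time $n_m$, the variable $A_{n'}-m+R_{n'}$ has mean at most $ah+o(1)$. By (11) it is at least $-o(1)$, and it is at least $1-o(1)$ when $n'=n_{m+1}$. Therefore, on $\{n_m<\infty\}$,
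$$\mathbb P(n_{m+1}-n_m\le hN\mid Z_1,\dots,Z_{n_m})\le ah+o(1).\tag{12}$$
The error is uniform in $m$. Choosing $ah=1/4$ shows that $\mathcal C_{\lfloor sN\rfloor}$ has exponential tails, uniformly in large $N$, for each fixed $s$. Since $|A_n|\le\mathcal C_n+3$, the variables $A_{\lfloor sN\rfloor}$ are uniformly integrable.

*Step 4: $A$ is asymptotically a counting process.* Let $n=\lfloor sN\rfloor$ with $s>0$. By (9), with probability tending to one, $\omega_n$ is within $\delta$ of some $\pi m$. Then $\mathcal C_n\ge m$, so (10) gives $A_n\le\mathcal C_n+o(1)$. The reverse inequality holds in probability by Step 2 and the tightness of $\mathcal C_n$. Thus $A_n-\mathcal C_n\to0$ in probability.

*Step 5: the limit.* Pass to a subsequence along which the times $n_m/N$ converge jointly in law in $[0,\infty]$, for all $m$ and all pairs $l<l'$. By (12), the limits are the jump times of locally finite counting processes $\mathcal C^{l,l'}(s)$, which start at zero and have jumps of size one.

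By Step 4, the finite-dimensional distributions of the processes $A_{\lfloor sN\rfloor}$ converge to those of the $\mathcal C^{l,l'}$, outside a countable set of times. By uniform integrability and right continuity, the processes $\mathcal C^{l-1,l}(s)-a_ls$ are martingales in their joint filtration.

The processes $A$ are additive over adjacent intervals, so $\mathcal C^{0,d}=\sum_l\mathcal C^{l-1,l}$. The left side has unit jumps. Hence no two summands jump together. By the multivariate form of Watanabe's theorem [20], counting processes with no common jumps and compensators $a_ls$ are independent Poisson processes. In particular $s=1$ is not a fixed jump time, so the convergence holds at $s=1$.

Finally, by Lemma 1 the $l$-th count is the number of points of $\pi(\mathbb Z-\frac12)$ in $(\varphi_N^{l-1},\varphi_N^l]$. By (P3), (P4) and (10), with probability tending to one this is the integer nearest to $A_N$ for the pair $(l-1,l)$. ∎

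For our maps, (P1) has a simple sufficient condition:
$$\epsilon^d/\epsilon^0\to1\quad\Longrightarrow\quad\text{(P1)}.\tag{13}$$
Indeed, in the coordinate $p=\tan(\phi-\psi)$ the map $\Phi_{\epsilon,Z}$ is $p\mapsto p+2\epsilon Y$. So $\Phi_{\epsilon^d,Z}$ is conjugate to $\Phi_{\epsilon^0,Z}$ by the dilation $p\mapsto(\epsilon^d/\epsilon^0)p$. This dilation moves each angle by at most $|\log(\epsilon^d/\epsilon^0)|$, whatever the value of $Z$.

To prove that $\mathcal P_{N,k}$ has a Poisson limit, it suffices to fix $t_0<\dots<t_d$ and verify (P1)–(P4) for
$$\epsilon^l=\max\{\epsilon:N\rho(\epsilon)\le\pi(k-\tfrac12)+t_l\}.\tag{14}$$
The $l$-th count is then exactly $\mathcal P_{N,k}((t_{l-1},t_l])$.

### B. Proof of Theorem 2

The hypothesis on $\epsilon_*$ gives $\epsilon^l\to\epsilon_*$ for each $l$. So (P1) follows from (13).

Any weak limit of the stationary measures of $\Phi_{-\epsilon^l,Z}$ is stationary for $\Phi_{-\epsilon_*,Z}$. By (F), this limit is unique and has no atoms. The distribution functions therefore converge uniformly, which is (P2).

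For (P3) and (P4), fix $K$ and condition on the phases at time $n-K$. The maps $f^{\epsilon^l}_{n-K,n}$ and $f^{\epsilon_*}_{n-K,n}$ are uniformly close in probability as $N\to\infty$. Reversing the order of $K$ i.i.d. factors does not change the law of their product. So by (F), for large $K$ the latter map sends any two given phases close together modulo $\pi$, with probability close to one. The law of each image is close to the atomless stationary law. Both statements are uniform in the given phases. Let $N\to\infty$ and then $K\to\infty$. ∎

## V. The Volterra lattice and its melting

In this section $\mathbb EZ=0$ and $\mathbb EZ^2=1$. Equivalently, $\mathbb EY=1$ and $\mathbb E[Ye^{2i\psi}]=0$. For $\epsilon\ge0$ put
$$\chi=\arctan(\epsilon Y),\qquad\gamma(\epsilon)=\mathbb E\sin^2\chi .$$
As $\epsilon\downarrow0$, dominated convergence gives $\gamma=o(\epsilon)$, and monotone convergence gives $\gamma/\epsilon^2\to\mathbb EY^2$.

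### A. Two properties of the limiting flow

The noises in (3) are invariant under rotation. Hence
$$\vartheta^{x,\phi}(s)-\phi-xs\tag{15}$$
is a centered, square-integrable Lévy process whose law does not depend on $x$ or $\phi$. If $\Lambda\ne0$, it has a Gaussian part or jumps with an atomless law. Then $|\mathbb Ee^{2im\vartheta^{0,0}(1)}|<1$ for all integers $m\ne0$. So $\vartheta^{0,0}(s)$ becomes uniform modulo $\pi$ as $s\to\infty$.

Next let $\Lambda$ have mass one, and let $D=\vartheta^{0,\phi'}-\vartheta^{0,\phi}$ with $0\le\phi'-\phi\le\pi$. The flow preserves order, so $D$ is a martingale in $[0,\pi]$. Keeping only the first Fourier mode in $u$ of the jump term shows that its predictable quadratic variation grows at rate at least $2\sin^2D$.

Since $\sin D\ge D(\pi-D)/\pi$, the function $e(s)=\mathbb E[D_s(\pi-D_s)]$ satisfies $e'\le-2e^2/\pi^2$. Thus
$$\mathbb E[D_s(\pi-D_s)]\le\pi^2/(2s).\tag{16}$$

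### B. Continuum correspondence

**Proposition 5.** *Let $\epsilon\ge0$ and $\ell$ depend on $N$, with $\epsilon\to0$ and $\ell\to\infty$. Suppose that $\ell\,\mathbb E[\sin^2\chi;\chi\in\cdot\,]$ converges weakly to a finite measure $\Lambda$. If $x_N\to x$ and $\phi_N\to\phi$, then*
$$\ell\big(\rho(\epsilon+x_N/\ell)-\rho(\epsilon)\big)\to x,\tag{17}$$
$$f^{\epsilon+x_N/\ell}_{0,\lfloor s\ell\rfloor}(\phi_N)-\lfloor s\ell\rfloor\rho(\epsilon)\ \Longrightarrow\ \vartheta^{x,\phi}(s).\tag{18}$$
*The convergence (18) is joint over finitely many choices of $x_N,\phi_N,s$.*

*Proof.* Note that $\gamma=O(1/\ell)$ and $\ell\epsilon^2\to\kappa$.

*Step 1: centering.* The traceless map $\mathbb E[Q_Z;\epsilon Y\le1]$ tends to multiplication by $i$. It is therefore conjugate to a real multiple of $i$ by a matrix in $SL_2(\mathbb R)$ that tends to the identity.

Conjugate every $Q_Z$ by this matrix. The form (5) is preserved. The variable $Y$ changes by a factor $1+o(1)$, and $\psi$ changes by $o(1)$, uniformly in $Z$. Phases change by $o(1)$ uniformly in time, while $\rho$ and $\Lambda$ are unchanged. We keep the same notation.

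Now $Ye^{2i\psi}$ has zero integral over the truncation event. On that event $|\sin\chi-\epsilon Y|\le C\sin^2\chi$, and its complement has probability $O(\gamma)$. Hence
$$\mathbb E[e^{2i\psi}\sin\chi]=O(1/\ell).\tag{19}$$

*Step 2: the noise in a rotating frame.* The map $I+\epsilon Q_Z$ is a positive multiple of $v\mapsto e^{i\chi}v+ie^{2i\psi}\sin\chi\,\bar v$. Put $\bar\chi=\mathbb E\chi=(1+o(1))\epsilon$. Drop the positive multiples, and rotate the $j$-th vector by $e^{-ij\bar\chi}$. For $x_N=0$ the recursion becomes
$$w_j=e^{i(\chi_j-\bar\chi)}w_{j-1}+q_j\bar w_{j-1},\qquad q_j=ie^{2i\psi_j-i(2j-1)\bar\chi}\sin\chi_j .\tag{20}$$
The pairs $(\chi_j-\bar\chi,q_j)$ are independent and bounded. Their means and second moments are $O(1/\ell)$, by (19).

If $\Lambda=0$, these means and second moments are $o(1/\ell)$, and the partial sums tend to zero. If $\Lambda\ne0$, then $\ell\bar\chi\to\infty$ because $\gamma=o(\epsilon)$. The angles $2j\bar\chi$, $j\le s\ell$, then equidistribute. Consequently the sums of $\mathbb Eq_j$, $\mathbb Eq_j^2$ and $\mathbb E[\chi_jq_j]$ tend to zero, and the arguments of the macroscopic $q_j$ become uniform.

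The functional limit theorem for independent triangular arrays [21, Chapter VII] now shows that the partial sums converge to a centered Lévy process $(X,V)$ in $\mathbb R\times\mathbb C$. Its jumps are $(\chi,e^{iu}\sin\chi)$, with the intensity given after (3). Its Gaussian parts are $\sqrt{\Lambda_0-\kappa}\,B$ and $\sqrt{\Lambda_0}\,\mathcal B$. The term $\kappa=\lim\ell\bar\chi^2$ comes from centering $\chi_j$. Jointly, the sums of $e^{i(\chi_j-\bar\chi)}-1$ converge to the stochastic logarithm $U$ of $e^{iX}$.

*Step 3: the spectral parameter.* Replace $\epsilon$ by $\epsilon+x_N/\ell$, keeping the same frame. By dominated convergence, the two coefficients in (20) change by
$$\frac{ix_NY_j}\ell\qquad\text{and}\qquad\frac{ix_NY_j}\ell\,e^{2i\psi_j-i(2j-1)\bar\chi},$$
up to errors of $L^1$ norm $o(1/\ell)$. By the weak law of large numbers, their partial sums converge to $ixs$ and $0$, locally uniformly in $s$. Their total variations are bounded in $L^1$.

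*Step 4: convergence of the phase.* Each driving process is thus an $L^2$-bounded martingale plus a process whose total variation is bounded in $L^1$. For such drivers, convergence in law implies convergence of the solutions of linear stochastic equations [22, Theorem 5.4]. So $w_{\lfloor s\ell\rfloor}$ converges in the Skorokhod topology, jointly in the parameters, to the solution of
$$dw=ixw\,ds+w_-\,dU+\bar w_-\,dV,\qquad w(0)=e^{i\phi}.$$

Jumps with $\chi<\pi/2$ are invertible and turn $w$ by an angle in $[0,\pi)$. Jumps with $\chi=\pi/2$ occur at finite rate, and their kernel is an independent uniform line. Hence, almost surely, $w$ stays away from zero on compact time intervals and never turns by exactly $\pi$ in one jump. The lifted argument is a continuous functional at such paths. By Itô's formula it solves (3). This proves (18) with $\bar\chi$ in place of $\rho(\epsilon)$.

*Step 5: the rotation number.* At any value of the spectral parameter, one step changes the phase by
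$$\chi+\sin\chi\,\cos2(\psi-\varphi)+O(\sin^2\chi).$$
By (19) and Step 3, after subtracting $\bar\chi$ its conditional mean and second moment are $O(1/\ell)$. The centered phases are therefore bounded in $L^2$. By (15), their means converge to $\phi+xs$. Comparison with (6) gives
$$\limsup_N\big|\ell\big(\rho(\epsilon+x_N/\ell)-\bar\chi\big)-x\big|\le\pi/s .$$
Let $s\to\infty$. The case $x_N=0$ shows that $\rho(\epsilon)=\bar\chi+o(1/\ell)$. Both (17) and (18) follow. ∎

### C. Proof of Theorem 1

Equation (17) with $\epsilon=0$ gives $\rho(\epsilon)\sim\epsilon$ at the origin. Now choose $\epsilon$ with $N\rho(\epsilon)=\pi(k-\frac12)$. Then $\epsilon\sim\pi(k-\frac12)/N$, so using $\epsilon$ in (2) does not affect any of the limits.

*Convergence in (i) and (ii).* Apply Proposition 5 with $\ell=N$. By Lemma 1,
$$N(\epsilon_{k+j}-\epsilon)\le x\quad\Longleftrightarrow\quad\varphi_N(\epsilon+x/N)-N\rho(\epsilon)\ge\pi j .$$
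By (15), $\mathbb P(\vartheta^{x,0}(1)\in\pi\mathbb Z)=0$ for all but countably many $x$. So (18) gives joint convergence of the variables $N(\epsilon_{k+j}-\epsilon)$ to the $x_j$. By (17), the unfolded points have the same limits.

By (15) again, $x_j$ has the law of $\pi j-\vartheta^{0,0}(1)$. So $x_j\to\pm\infty$ as $j\to\pm\infty$, and the point processes converge. If $\Lambda=0$, then $x_j=\pi j$.

*Convergence in (iii).* Put $\ell=1/\gamma(\epsilon)$, which is $o(N)$. Along a subsequence, the hypothesis of Proposition 5 holds with a probability measure $\Lambda$. Define $\epsilon^l$ by (14). Since $\ell(\rho(\epsilon^l)-\rho(\epsilon))=O(\ell/N)\to0$, equation (17) and monotonicity give
$$\ell(\epsilon^l-\epsilon)\to0 .$$
As $\gamma=o(\epsilon)$, it follows that $\epsilon^l/\epsilon\to1$. Thus (13) gives (P1).

For smooth periodic $h$, and uniformly in $\phi$,
$$\mathbb Eh(\Phi_{-\epsilon^l,Z}(\phi))=h(\phi)-\epsilon^lh'(\phi)+o(\epsilon^l).$$
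Every limit of the stationary measures therefore annihilates all such $h'$, and so is uniform. Hence $F_l(\phi)\to\phi$ uniformly, which is (P2).

Fix $K$ and condition on the phases at time $n-\lfloor K\ell\rfloor$. Apply (18) with $x=0$. By compactness modulo $\pi$, the resulting bounds are uniform in the starting phases. With (16), this gives
$$\limsup_N\mathbb P(\|\varphi_n^l-\varphi_n^0\|\ge r)\le\frac C{rK},$$
$$\limsup_N\mathbb P(\|\varphi^0_N-\pi/2\|\le r)\le\sup_u\mathbb P(\|\vartheta^{0,0}(K)-u\|\le r).$$
As $K\to\infty$, the right sides tend to $0$ and $2r/\pi$. This proves (P3) and (P4), and Proposition 4 applies. The limit does not depend on the subsequence.

*Necessity.* If $\tau_N\not\to\infty$, some subsequence converges to a process $\{x_j\}$. Its count in $[0,x]$ is $(\vartheta^{x,0}(1)-\vartheta^{0,0}(1))/\pi+O(1)$. By (15), the variance of this count is bounded in $x$. So the process is not Poisson.

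If $\tau_N\not\to0$, some subsequence has a Poisson limit, or a limit $\{x_j\}$ with $\Lambda\ne0$. In the second case, Section V A shows that the law of $x_0$ is not supported on $\pi\mathbb Z$. Neither limit is the lattice. ∎

## VI. The cascade in the presence of Wigner noise

Throughout this section we condition on the factors. We assume (8) with $c=\delta/10$, and also $\xi_1\sim\pi/2$ and $\xi_k\sim\pi(k-\frac12)$. The last two relations hold in probability by Theorem 1 and Lemma 2.

### A. The multi-rank secular equation: proof of Theorem 3(a)

We use the isotropic semicircle law [3, Theorems 2.2 and 2.3]. For deterministic unit vectors $u,v$, on a fixed contour surrounding $[-2,2]$, it gives
$$|u^\top(z-W)^{-1}v-g(z)\,u^\top v|\le N^{-1/2+c}.$$
This holds outside an event whose probability is smaller than any power of $N$. The spectrum of $W$ lies inside the contour with the same probability.

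Multiply the difference by $z^2$, and apply the maximum principle outside the contour. For fixed $c'>0$, this yields the bound $CN^{-1/2+c}x^{-2}$ at all real $x\ge2+c'$. By a union bound, it holds for all pairs of eigenvectors $u_i,u_j$ of $M$.

Let $0<\xi\le\xi_k+N^{-c}$, and define $x$ by $bg(x)=\xi$. The hypothesis on $b$ gives $x\ge2+c'$ for some $c'>0$. Put
$$\mathcal E_{ij}=b\,\big(u_i^\top(x-W)^{-1}u_j-g(x)\delta_{ij}\big),$$
where the indices run over the nonzero eigenvalues of $M$. Since $1/x\le g(x)$,
$$|\mathcal E_{ij}|\le CN^{-1/2+c}\,\xi^2/b\le N^{-\delta/2}.$$

Let $n_-$ denote the number of negative eigenvalues. By the inertia formula for Schur complements, the number of eigenvalues of $H$ above $x$ is
$$n_-\big(\mathrm{diag}(\xi_j-\xi)-\mathcal E\big)-n_-\big(\mathrm{diag}(\xi_j)\big).\tag{21}$$
Suppose that
$$N^{-\delta/2}\sum_j|\xi_j-\xi|^{-1}<1 .\tag{22}$$
Then the matrix $|\xi_i-\xi|^{-1/2}\mathcal E_{ij}|\xi_j-\xi|^{-1/2}$ has Hilbert–Schmidt norm less than one. So $\mathcal E$ does not change the inertia, and (21) equals $\#\{j:0<\xi_j<\xi\}$.

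Fix $1\le j\le k$. By (8), each of the intervals $(\xi_j-N^{-c},\xi_j)$ and $(\xi_j,\xi_j+N^{-c})$ contains a point $\xi$ at distance at least $N^{-2c}/4$ from all the $\xi_i$. At such a point the sum in (22) is $O(N^{3c})$. Here (8) controls the terms with $|\xi_i|\le N^{1-c}$, and the at most $N$ other terms contribute $O(N^c)$.

Thus (22) holds at both points, and $\hat\xi_j$ lies between them. ∎

### B. Reduction to a smaller GOE: proof of Theorem 3(b)

We use the following case of the theorem of Landon, Sosoe and Yau [23, Theorem 2.2].

**(LSY)** Let $V$ be a deterministic symmetric $m\times m$ matrix of bounded norm, and let $s_V(z)=m^{-1}\mathrm{Tr}(V-z)^{-1}$. Suppose $\mathrm{Im}\,s_V(z)\asymp1$ for $|\mathrm{Re}\,z|\le r$ and $\eta_*\le\mathrm{Im}\,z\le10$. Suppose also that, for some fixed $c'>0$,
$$\eta_*\ge m^{c'-1},\qquad r\le m^{-c'},\qquad m^{c'}\eta_*\le t\le m^{-c'}r^2 .$$
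Let $W_m$ be a standard GOE matrix. Then the correlation functions of $V+\sqrt t\,W_m$ at energy $0$, rescaled by the density of the free convolution, converge to those of the GOE bulk process.

That process is determined by its correlation functions, so convergence in law follows.

*Step 1: Schur complement.* Put
$$\theta=b/\xi_*,\qquad E=\theta+1/\theta,\qquad\Delta=\pi\theta/\xi_* .$$
Then $\theta\ge N^\delta/4$, and $\Delta$ is the mean spacing of the spikes near $\theta$.

By orthogonal invariance we may take $P=bM/N$ diagonal. Let $I$ index its entries in $[\theta/2,2\theta]$. By (8), $m=|I|\asymp k$. Write
$$H=\begin{pmatrix}P_I+W_I&B^\top\\B&H'\end{pmatrix},\qquad\Sigma(x)=B^\top(x-H')^{-1}B .$$
With probability tending to one, $B$ and the noise block of $H'$ have norms at most $3$. On this event, for $|x-\theta|\le\theta/4$,
$$\|(x-H')^{-1}\|\le C/\theta,\qquad\|\Sigma(x)-\Sigma(E)\|\le C|x-E|/\theta^2 .$$
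By the inertia formula and Weyl's inequality, the eigenvalues of $H$ within $O(\Delta)$ of $E$ agree with those of $P_I+\Sigma(E)+W_I$ up to $o(\Delta)$.

Subtract $E$ and divide by $m\Delta$. The latter matrix becomes $V+\sqrt t\,W_m$, with $W_m$ independent of $V$, where
$$V=\frac{P_I+\Sigma(E)-E}{m\Delta},\qquad t=\frac1{Nm\Delta^2}.$$
The hypotheses give
$$mt\asymp\frac{k^4}{b^2N}\ge N^{2\delta},\qquad t\asymp\frac k{N\theta^2}\le CN^{-3\delta}.$$
So the conditions on scales in (LSY) hold with $\eta_*=tN^{-\delta}$ and $r=N^{-\delta/2}$.

*Step 2: regularity of $V$.* Condition on $H'$. Put $A=(E-H')^{-1}$ and $a=N^{-1}\mathrm{Tr}A=O(1/\theta)$. Split $V=V_0+\mathcal E$, where
$$V_0=\frac{P_I+a-E}{m\Delta},\qquad\mathcal E=\frac{B^\top AB-a}{m\Delta}.$$
By (8), $\mathrm{Im}\,s_{V_0}\asymp1$ on the domain in (LSY). Moreover $\mathrm{Im}\,s_{V_0}(z)\to\pi$ there when $\mathrm{Im}\,z\to0$. Also by (8), the matrix $D=|V_0-z|^{-1/2}$ satisfies
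$$\|D\|^2\le1/\eta_*,\qquad\|D\|_{\rm HS}^2\le Cm\log N .$$

Let $\tilde B$ be an independent copy of $B$. Gaussian decoupling bounds each $L^p$ norm of $\|D(B^\top AB-a)D\|$ by twice that of $\|DB^\top A\tilde BD\|$. For a fixed matrix $T$, Chevet's inequality and Gaussian concentration [24] give
$$\big(\mathbb E\|DB^\top T\|^p\big)^{1/p}\le C_pN^{-1/2}\big(\|D\|_{\rm HS}\|T\|+\|D\|\|T\|_{\rm HS}\big).$$
Taking $T=A\tilde BD$, we obtain
$$\big(\mathbb E\|D\mathcal ED\|^p\big)^{1/p}\le\frac{C_p}\theta\sqrt{\frac{t\log N}{\eta_*}}\le C_pN^{-\delta/2}\sqrt{\log N}.$$
A union bound over a polynomially fine net gives $\|D\mathcal ED\|\le N^{-\delta/3}$ on the whole domain, with probability tending to one. The resolvent expansion then gives
$$|s_V-s_{V_0}|\le2m^{-1}\|D\|_{\rm HS}^2\,\|D\mathcal ED\|=o(1).$$

*Step 3: the density.* The Stieltjes transform $s$ of the free convolution satisfies $s(z)=s_V(w)$, where $w=z+ts(z)$. Here $|w-z|\le\sqrt t$ and $t\,\mathrm{Im}\,s_V(w)\le\mathrm{Im}\,w$.

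The ratio $\mathrm{Im}\,s_V(w)/\mathrm{Im}\,w$ decreases in $\mathrm{Im}\,w$, and by Step 2 it exceeds $1/t$ at height $\eta_*$. So as $z\to0$ we have $\eta_*<\mathrm{Im}\,w=o(1)$. By Step 2 again, the density at $0$ is $1+o(1)$.

By (LSY), the points $(\lambda_j(H)-E)/\Delta$ converge to the GOE bulk process of unit intensity. Finally $bg(E)=\xi_*$ and $bg'(E)\sim-\pi/\Delta$. The GOE bulk process is invariant under reflection, so the theorem follows. ∎

## VII. Discussion

### A. General kernels at fixed rank

The conjecture of [1] extends (1) to the matrices $KD+DK^\top$, where $D=\mathrm{diag}(Z_j)$ and $Z$ is standardized. It has a short proof when the step kernels $K_{\lceil Ns\rceil,\lceil Nt\rceil}$ converge in $L^2([0,1]^2)$.

For a step kernel $K'$ on a fixed grid, write $K'/N=\sum_i\sigma_iu_iv_i^\top$ using its sampled singular functions. By the law of large numbers, the vectors $u_i$ and $Dv_i$ together are asymptotically orthonormal. So the nonzero eigenvalues of $(K'D+DK'^\top)/N$ tend to $\pm\sigma_i$. In general,
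$$\mathbb E\|(K-K')D\|_{\rm HS}^2=\|K-K'\|^2_{\rm HS}.$$
Approximation in $L^2$ and Weyl's inequality now show that $\lambda_k(KD+DK^\top)/N$ tends in probability to the $k$-th singular value of the limiting kernel.

This argument gives no information on the scale of the level spacing at growing rank. There we have treated only the Volterra kernel.

### B. The Poisson criterion

The proof of Proposition 4 uses only independence, monotonicity and the martingale (7). The proof of Theorem 2 therefore applies to other one-dimensional models.

For the Anderson model on an interval, changing the energy multiplies the transfer matrix by a shear that does not depend on the potential. This gives (P1). Fact (F) holds for every non-constant i.i.d. potential [18]. So the unfolded eigenvalues have a Poisson limit at every energy of the spectrum that is not the endpoint of a gap, for Bernoulli potentials as well.

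### C. What remains open

The boundary $k^2\asymp b\sqrt N$ in Theorem 3 is where one noise entry becomes comparable to the level spacing, as in the Rosenzweig–Porter model [23,25]. We locate this boundary only up to a factor $N^\delta$, and we do not describe the statistics on it. Part (b) requires Gaussian noise and outliers far from the semicircle. We also make no claim about the regularity of $\rho$ at a fixed energy.

## VIII. Conclusions

For centered factors of unit variance, the Volterra operator determines the individual unfolded eigenvalues of $M$ at rank $k=o(N)$ exactly when $\tau_N\to0$. With a finite fourth moment this means $k\ll\sqrt N$. The eigenvalue scale $\sqrt N$, identified in [1] as the size of the bulk, is thus the scale at which the lattice melts. Most eigenvalues of $M$ are of order one, and the fraction above $\lambda$ is asymptotic to $1/(\pi\lambda)$ for large $\lambda$.

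Past the melting rank the unfolded levels are Poisson, with no regularity assumed for the factors. This persists in the bulk, at nonzero energies other than the endpoints of gaps. For factors with all moments, GOE noise and $b=N^\alpha$ with $\frac12<\alpha<\frac32$, level repulsion returns beyond the exponent $k=N^{\alpha/2+1/4}$. The outliers of a single correlated Wigner matrix then show all three classical patterns of level statistics.
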